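# Correcting histogram samples is cheaper than learning the histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling corrector turns samples from a source that is close to having a property into samples from a nearby distribution that has it exactly. Canonne, Gouleakis and Rubinfeld asked whether this can take fewer samples than learning, and named $k$-histograms as an open case. Learning a $k$-histogram to accuracy $\varepsilon$ takes $\Theta(k/\varepsilon^2)$ samples. We prove that, for large $k$ and failure probability below a small multiple of $\varepsilon$, the worst-case cost of a corrected sample is $k/\varepsilon^{3/2}$, up to a factor $\log(1/\varepsilon)$ in either direction. No corrector that fixes its pieces in advance can beat learning. Ours first moves the source into the convex hull of the nearby $k$-histograms, and later draws a histogram from the posterior given the samples it has already released.

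## 1 Introduction

Many procedures assume that their data come from a distribution with some structure. When part of the data is lost or corrupted, that structure holds only approximately. One remedy is a filter that reads the imperfect samples and releases samples from a nearby distribution with the required structure. Canonne, Gouleakis and Rubinfeld (2018) call such a filter a *sampling corrector*.

A corrector can always learn the source and then sample from its estimate. The first open problem of Canonne et al. (Section 1.3) asks for properties on which correcting takes strictly fewer samples than learning. It lists piecewise-constant distributions, or *$k$-histograms*, among the cases of interest. We answer this case for large $k$, with three results:

1. We show that choosing the $k$ pieces already takes $\Omega(k/\varepsilon^2)$ samples, even if their heights are never estimated.
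2. We give a corrector that postpones this choice and uses $O(k\varepsilon^{-3/2}\log(1/\varepsilon))$ samples per output in the worst case. Its corrected distribution has at most $k$ pieces and error $O(\varepsilon)$.
3. We prove that every corrector with small failure probability needs $\Omega(k\varepsilon^{-3/2}/\log(1/\varepsilon))$ samples, so the exponent $3/2$ is optimal.

### 1.1 Closest work

Here we discuss only the results we compare against. Appendix B credits the techniques we use.

Canonne et al. beat learning for monotone distributions under a stronger oracle, under very small corruption, or under a restricted error model. For histograms they give a non-proper corrector (their Section 4). To our knowledge, the best previous bound for correcting to $k$ pieces is the $O(k/\varepsilon^2)$ cost of learning (Devroye and Lugosi, 2001; Acharya et al., 2017).

## 2 The sampling correction model

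### 2.1 Set up

The *pieces* of a nonnegative function on $[n]$ are its maximal intervals of constancy. Its *breakpoints* are the boundaries between them. A $k$-histogram is a distribution with at most $k$ pieces. We write $d_{\rm TV}(P,D)=\frac12\|P-D\|_1$.

**Source:** The corrector receives independent samples from an unknown $D$ within total variation $\varepsilon$ of a $k$-histogram.

**Output:** At query $t$, it draws at most $q$ new samples and returns $Y_t\in[n]$. It may keep state.

**Definition 2.1.** The algorithm is an *$(\varepsilon,\alpha,\delta)$-corrector* if, for every such $D$, the law of the infinite sequence $(Y_1,Y_2,\dots)$ is within total variation $\delta$ of
$$\int P^{\otimes\infty}\,d\Pi(P)$$
for some law $\Pi$ on $k$-histograms $P$ with $d_{\rm TV}(P,D)\le\alpha$.

This is our formalization of Definition 3.1 of Canonne et al. Outside one failure event of probability $\delta$, the user sees an exact sampling oracle for a single nearby histogram. As in their definition, that histogram may depend on the algorithm's randomness, and $q$ is the worst-case cost per query. They observe that an uncorrected sample is acceptable as a single draw when $\delta\ge\varepsilon$. Our bounds nearly match in the stricter regime $\delta\ll\varepsilon$.

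We identify a distribution on $[n]$ with a density on $[0,n)$ that is constant on each $[i-1,i)$. For a partition $Q$ of $[0,n)$ into intervals, called *cells*, $f_Q$ replaces $f$ by its average on each cell. The rounding of a density $R$ is $R^\circ(i)=R([i-1,i))$.

## 3 Difficulty and feasibility of correction

### 3.1 Limits on correctors

Given a good partition $Q$ with $k$ cells, correction is easy: draw one sample and return a uniform point of its cell. This samples $D_Q$ without estimating any height. The cost lies in finding $Q$.

**Proposition 3.1.** *For every $C\ge1$ there is $c>0$ such that the following holds for $\varepsilon\le c$, $k\ge52$ and $n\ge3k$. Suppose an algorithm takes $q$ samples from any $k$-histogram $D$ and returns a partition of $[n]$ into at most $k$ intervals. If, with probability at least $2/3$, some distribution constant on these intervals is within $C\varepsilon$ of $D$, then $q\ge ck/\varepsilon^2$.*

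A corrector that leaves its partition undecided escapes this bound. The next bound applies to all correctors.

**Theorem 3.2.** *For every $C\ge1$ there is $c>0$ such that the following holds for $\varepsilon\le c$, $\delta\le c\varepsilon$, $k\ge\varepsilon^{-2}$ and $n\ge5k/\sqrt\varepsilon$. Every $(\varepsilon,C\varepsilon,\delta)$-corrector has*
$$q\ \ge\ \frac{ck}{\varepsilon^{3/2}\log(1/\varepsilon)}.$$

### 3.2 Geometric intuition for postponing the choice

The average of random $k$-histograms can have many more than $k$ pieces. The following informal calculation shows how this leads to the exponent $3/2$.

**Example 3.3 (Shallow dips).** A dip of relative depth $w$ in a flat stretch is the average of no dip, with probability $1-w$, and a complete hole, with probability $w$. So $k$ dips cost about $wk$ extra pieces on average.

Erasing a jump of relative height $w$ between pieces of mass $1/k$ costs about $w/k$ in accuracy. So an error budget of $\varepsilon$ frees $\varepsilon k/w$ pieces.

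The freed pieces pay for the dips when $w\lesssim\sqrt\varepsilon$. Deeper features have to be detected, and detecting one of relative depth $\sqrt\varepsilon$ and area $\varepsilon/k$ takes about $k/\varepsilon^{3/2}$ samples.

Lying in the convex hull of the nearby histograms accounts for one output. With a few pieces to spare, a condition on expectations accounts for many.

**Proposition 3.4.** *Let $R$ be a distribution on $[n]$, let $m\ge1$ and $\alpha,\gamma,\delta\in(0,1)$, and put $\eta=\alpha\gamma\delta^2/(100m)$. Suppose $k\ge\eta^{-7}$ and some random function $H\ge0$ satisfies*
$$\mathbb EH\le R,\qquad \mathbb E\|H-R\|_1\le\alpha,\qquad \mathbb E[\text{number of pieces of }H]\le(1-\gamma)k. \tag{1}$$
*Then there is a prior $\Pi$ on $k$-histograms $P$ with $\|P-R\|_1\le10\alpha$ such that*
$$d_{\rm TV}\Big(\int P^{\otimes m}d\Pi(P),\ R^{\otimes m}\Big)\le\delta .$$

## 4 Correction with posterior resampling

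### 4.1 The procedure

The corrector starts with a pilot sample. If almost all $k$ jumps are prominent, the pilot locates them and the corrector commits to a partition. Otherwise there are pieces to spare, and the pilot finds a finer partition for which (1) holds.

**Proposition 4.1.** *There are absolute constants $C_1,\varepsilon_0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $k\sqrt\varepsilon\ge1+\log(1/\delta)$. From $N=O(k\varepsilon^{-3/2}\log(1/\varepsilon))$ samples one can choose a partition $Q$ and a verdict such that, with probability at least $1-\delta/4$:*

* ***Commit.*** *$Q$ has at most $k$ cells, with integer endpoints, and $\|D_Q-D\|_1\le C_1\varepsilon$.*
* ***Defer.*** *$Q$ has at most $2k/\varepsilon$ cells. For every density $R=R_Q$ with $\|R-D_Q\|_1\le\varepsilon$, we have $\|R^\circ-D\|_1\le C_1\varepsilon$, and $R^\circ$ satisfies (1) with $\alpha=C_1\varepsilon$ and $\gamma=\sqrt\varepsilon$.*

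> **Algorithm 1: Correction with a deferred histogram**
>
> 1. At the first query, draw the pilot and obtain $Q$ and the verdict.
> 2. If the verdict is *commit*, answer every query with a fresh sample of $D_Q$.
> 3. Otherwise set $m=\lceil32/(\varepsilon^3\delta^2)\rceil$. At each of the first $m$ queries, draw $k$ samples from the density $D$. Return the rounding of a uniform point in the cell of the first one.
> 4. Let $R=R_Q$ be the density whose cell masses are the empirical frequencies of these $mk$ samples. As a function of $R^\circ$, choose a prior $\Pi$ satisfying the conclusion of Proposition 3.4 with $\alpha=C_1\varepsilon$ and error $\delta/4$.
> 5. Draw $P$ from the posterior, proportional to $\prod_{t\le m}P(Y_t)\,d\Pi(P)$. Answer all later queries with independent samples of $P$.
>
> If a step is undefined, answer arbitrarily.

### 4.2 Theoretical analysis

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $n$, all $\varepsilon,\delta\in(0,1/2)$ and all $k\ge C(\varepsilon\delta)^{-32}$, there is an $(\varepsilon,C\varepsilon,\delta)$-corrector with*
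$$q\ \le\ \frac{Ck\log(1/\varepsilon)}{\varepsilon^{3/2}}.$$

For example, take $\delta=\varepsilon^2$, $k$ at least a fixed polynomial in $1/\varepsilon$, and $n\ge5k/\sqrt\varepsilon$. Theorems 3.2 and 4.2 then determine the complexity up to a factor $O(\log^2(1/\varepsilon))$. It is smaller than the cost of learning by nearly $\varepsilon^{-1/2}$.

The first $t\le m$ outputs depend on only $N+t$ samples. A whole batch of this size can therefore be corrected with $N+t$ samples in total.

## 5 Summary and discussion

For histograms with many pieces, correcting is polynomially cheaper than learning, and the optimal exponent of $1/\varepsilon$ falls from $2$ to $3/2$. By Proposition 3.1, the saving requires releasing samples before the pieces are chosen.

The result concerns sample complexity. Our construction searches over histograms and priors, and we claim no bound on its running time. We have not optimized the accuracy constant or the lower bound on $k$. We do not determine the complexity for small $k$ or for $\delta\gg\varepsilon$.

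## Appendix A. Proofs

### A.1 Lower bounds

Both bounds use $b=k-2$ consecutive blocks of $2M+1$ points. Block $i$ has a plateau of $M$ points of weight $1+w$, a center $c_i$ of weight $1+z_i$, and a plateau of $M$ points of weight $1$. Every second block is reversed, and the rest of $[n]$ has weight zero. Here $w,|z_i|\le1/2$.

Call this function $U_z$, and let $D=U_z/Z$, where $Z=\|U_z\|_1\in[2Mb,5Mb]$. If every $z_i\in\{0,w\}$, then $D$ is a $k$-histogram.

We give the algorithm independent Poisson counts with means $\lambda U_z(j)$. These simulate any $q\le\lambda Mb$ samples of $D$, except with probability $e^{-\lambda Mb/4}$.

**Proof of Proposition 3.1.** Take $M=1$, $w=200C\varepsilon$, $\lambda=1/(100w^2)$, and independent $z_i$ uniform on $\{0,w\}$. Suppose $q\le\lambda b$.

The breakpoint of block $i$ has two possible positions, with posterior probabilities $\frac12\pm\xi_i$, where $\xi_i\ge0$. Pinsker's inequality gives $\mathbb E\xi_i\le w\sqrt\lambda/2=1/20$. The algorithm makes at most $b+1$ cuts, so it finds at most $(b+1)/2+b/20\le0.56b$ of these breakpoints in expectation.

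Each missed breakpoint causes $L^1$ error at least $w/Z$, so success requires finding at least $0.95b$. For small $c$, the simulated algorithm succeeds with probability at least $0.65$. This is a contradiction. ∎

**Proof of Theorem 3.2.** Put $L=\log(1/\varepsilon)$ and
$$A=400C,\quad \rho=\frac1{4A},\quad M=\Big\lceil\frac2{\sqrt\varepsilon}\Big\rceil,\quad w=A\varepsilon M,\quad J=\lceil8L\rceil,\quad r=\frac{8wJ}{\rho},\quad\lambda=\frac L{r^2}.$$
Then $Mw\ge1/\rho$, and $r\le1/4$ for small $\varepsilon$. Since $\lambda Mb=\Omega_C(k\varepsilon^{-3/2}/L)$, it suffices to rule out $q\le\lambda Mb$.

*A polynomial identity.* Let $S=\{z:w\le|z|\le r\}$, and let $g$ be a polynomial of degree at most $J$. Write $\|g\|=\max_{[-r,r]}|g|$. Bernstein's inequality gives $|g'|\le2J\|g\|/r$ on $[-w,w]$. Hence $\|g\|\le2\max_S|g|$, and
$$|g(w)-g(-w)|\le\rho\max_S|g|.$$
By Hahn–Banach, a signed measure $\kappa$ on $S$ of total variation at most $\rho$ satisfies $g(w)-g(-w)=\int g\,d\kappa$ for all such $g$. Taking $g(z)=(f(z)-f(0))/z$ shows that
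$$\Lambda(f)=f(w)+f(-w)-2f(0)-\int\frac wz\big(f(z)-f(0)\big)\,d\kappa(z)$$
vanishes on polynomials of degree at most $J$.

*The random source.* Draw independent pairs $(z_i,\psi_i)$ from the following mixture. Here $\phi$ is a uniform angle.

| Probability | $z$ | $\psi$ |
|---|---|---|
| $1/4$ | $w$ | $4$ |
| $1/4$ | $0$ | $-8+4\int(w/z)\,d\kappa$ |
| $\rho$ | $-w$ | $1/\rho$ |
| $(w/\lvert z\rvert)\,\lvert\kappa\rvert(dz)$ | $z\in S$ | $-\operatorname{sign}(z)\,d\kappa/d\lvert\kappa\rvert$ |
| $\rho w$ | $\lvert1+2re^{\mathrm i\phi}\rvert-1$ | $0$ |
| remainder | $0$ | $0$ |

Then $\mathbb E[\psi f(z)]=\Lambda(f)$ and $\mathbb E|\psi|\le5$. Outside the third row, $|\psi|\le9$. Define the score $\Psi(c_i)=\psi_i$, with $\Psi=0$ away from the centers.

*Few samples give a small score.* The likelihood of count $j$ at a center is proportional to $f(z)=e^{-\lambda z}(1+z)^j$. For complex $\zeta$ with $|\zeta|=2r$, put $a=|1+\zeta|-1$. Then $\operatorname{Re}\zeta\ge a-2r^2$, so $|f(\zeta)|\le e^{2\lambda r^2}f(a)$.

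By Cauchy's formula, the degree-$J$ Taylor remainder of $f$ on $[-r,r]$ is at most $2^{-J}\mathbb E_\phi|f(2re^{\mathrm i\phi})|$. Using the fifth row to bound $\mathbb Ef(z)$ from below gives
$$\big|\mathbb E[\psi_i\mid\text{all counts}]\big|=\frac{|\Lambda(f)|}{\mathbb Ef(z)}\le\frac{5\cdot2^{-J}e^{2L}}{\rho w}\le\varepsilon .$$
So $q\le\lambda Mb$ implies $\mathbb E\Psi(Y_1)\le2\varepsilon$, allowing for the failure of the Poisson simulation.

*Every acceptable histogram has a large score.* Let $z_i^*=w$ in the first row and $z_i^*=0$ otherwise. We have $\mathbb E|z-z^*|\le3\rho w\le\varepsilon M$ and $\mathbb E[\psi(1+z^*)]=w$. By Hoeffding's inequality, except with probability $e^{-\Omega(b\varepsilon)}=o(\varepsilon)$,
$$\|U_z-U_{z^*}\|_1\le\varepsilon Z,\qquad \sum_i\psi_i(1+z_i^*)\ge bw/2 .$$
On this event $D$ is within $\varepsilon$ of a $k$-histogram.

Let $P$ be any $k$-histogram within $C\varepsilon$ of $D$. Let $e_i$ be the $L^1$ distance between $ZP$ and $U_{z^*}$ on block $i$, so that $E=\sum_ie_i\le3C\varepsilon Z$. Put $g_i=(1-ZP(c_i))_+\le1$. Three facts bound these deficits:

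- If $P$ has at most one breakpoint inside block $i$, the center shares its value with a whole plateau, so $g_i\le e_i/M$.
- If $P$ has none, then $e_i\ge Mw$.
- Since $P$ has at most $b+1$ breakpoints, the blocks with two or more outnumber the blocks with none by at most one.

Therefore $\sum_ig_i\le E/M+1+E/(Mw)\le1+2\rho E$. Use $g_i$ for the third row and $e_i$ for the others to get
$$\sum_i\psi_iP(c_i)\ge\frac{bw/2-9E-\rho^{-1}\sum_ig_i}{Z}\ge\frac{A\varepsilon}{10}-33C\varepsilon-\varepsilon\ge6\varepsilon .$$
Definition 2.1 now gives $\mathbb E\Psi(Y_1)\ge6\varepsilon-2\delta/\rho-o(\varepsilon)\ge4\varepsilon$ for small $c$. This is a contradiction. ∎

### A.2 The feasibility result

**Proof of Proposition 3.4.** Let $b=\lceil\eta^{-6}\rceil$. Isolate the points at which the distribution function of $R$ reaches or passes a new multiple of $1/b$. Also cut wherever the cumulative expected number of breakpoints of $H$ reaches or passes a new multiple of $k/b$.

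This gives at most $3b+1$ blocks. Call a block *ordinary* if it is not one of the isolated points. An ordinary block $B$ has $R(B)\le1/b$, and contains at most $k/b$ breakpoints of $H$ in expectation.

On each ordinary block, take an independent copy of $H|_B$. Replace it by zero if its mass exceeds $2R(B)$ or if it has more than $\eta^3k$ breakpoints. Call the result $H_B$. The first rule removes total expected mass at most $2\alpha$. By Markov's inequality, the second removes at most a further $2\eta^3\le\alpha$. Thus
$$\sum_B\mathbb E\|H_B-R|_B\|_1\le4\alpha.$$

The measure $\nu_B=R|_B-\mathbb EH_B$ is nonnegative. Add to $H_B$ one atom of size $\|\nu_B\|_1$, at an independent point drawn proportionally to $\nu_B$. Let $W$ be the resulting function, with $W=R$ on the isolated points. Then $\mathbb EW=R$, $\mathbb E\|W-R\|_1\le8\alpha$, and $W(B)\le3R(B)$.

Let $X$ count the breakpoints of the $H_B$ inside their blocks. By independence, the variances of $\|W\|_1$, $\|W-R\|_1$ and $X$ are at most $9/b$, $16/b$ and $\eta^3k^2$. Chebyshev's inequality gives probability at least $1-3\eta$ to the event
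$$\mathcal E=\big\{\,|\|W\|_1-1|\le\eta,\quad\|W-R\|_1\le9\alpha,\quad X\le(1-\gamma/2)k\,\big\}.$$
On $\mathcal E$, the distribution $P=W/\|W\|_1$ has at most $X+3(3b+1)\le k$ pieces, and $\|P-R\|_1\le10\alpha$. Let $\Pi$ be its law given $\mathcal E$.

We have $\mathbb EW^{\otimes m}=R^{\otimes m}$ on tuples with no two coordinates in the same ordinary block. These tuples have $R^{\otimes m}$-mass at least $1-m^2/b$. Hoeffding's lemma gives
$$\mathbb E\|W\|_1^{2m}\le\mathbb Ee^{2m(\|W\|_1-1)}\le e^{9m^2/(2b)}\le2,$$
so $\mathbb E[\|W\|_1^m1_{\mathcal E^c}]\le\sqrt{6\eta}$. Finally,
$$\int P^{\otimes m}d\Pi\ge(1+\eta)^{-m}\,\mathbb E[W^{\otimes m}1_{\mathcal E}].$$
The total variation distance to $R^{\otimes m}$ is therefore at most $m\eta+m^2/b+\sqrt{6\eta}\le\delta$. ∎

### A.3 The pilot

**Proof of Proposition 4.1.** Fix a $k$-histogram $G$ with $\|G-D\|_1\le2\varepsilon$. Put
$$\tau=\sqrt\varepsilon/k,\qquad\theta=1/2000,\qquad K=10^8.$$
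Implied constants are absolute, and $\varepsilon_0$ is sufficiently small.

For a breakpoint between pieces $J,J'$ of heights $h,h'$, define its *span* $\ell$, *value* $v$ and *weight* $\omega$ by
$$\ell=\min(|J|,|J'|),\qquad v=|h-h'|\,\ell,\qquad\omega=\max(h,h')\,\ell .$$
Giving the shorter piece the height of the longer removes the breakpoint at $L^1$ cost $v$. The weights of a histogram sum to at most $2$.

**Step 1: plausible histograms.** Let $\widehat D$ be the pilot's empirical distribution. Call a distribution $D'$ *consistent* if, for all disjoint intervals $I_i\subseteq[n]$ and all $t_i\in[\varepsilon,1/2]$,
$$\sum_i|\widehat D(I_i)-D'(I_i)|\le\varepsilon+\sum_i\Big(t_iD'(I_i)+\frac{\varepsilon\tau}{t_i}\Big).$$

We claim that $D$ is consistent with probability at least $1-\delta/4$. We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a class with shatter function $\mathsf S$, with probability at least $1-\delta'$, every member $E$ satisfies
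$$|\widehat D(E)-D(E)|=O\big(\sqrt{D(E)\Gamma/N}+\Gamma/N\big),\qquad\Gamma=\log(8\mathsf S(2N)/\delta').$$
Apply it to unions of at most $j$ intervals, for every $j\ge j_0=\lceil k\sqrt\varepsilon\rceil$, with $\delta'=\delta/(8j^2)$. These classes have VC dimension at most $2j$. For $N=\lceil C_0\log(1/\varepsilon)/(\varepsilon\tau)\rceil$ we get $\Gamma=O(j\log(C_0/\varepsilon))$.

For large $C_0$, every union $E$ of $j\ge1$ intervals and every $t\in(0,1]$ therefore satisfy
$$|\widehat D(E)-D(E)|\le\frac t2D(E)+\frac{(j+j_0)\varepsilon\tau}{16t}.$$
Group the $I_i$ by the sign of the deviation and by the dyadic $t$ with $t/2<t_i\le t$. The terms containing $j_0$ sum to at most $j_0\tau/4\le\varepsilon$. This proves the claim, and we assume from now on that $D$ is consistent.

Call a $k$-histogram $F$ *plausible* if $\|F-D'\|_1\le2\varepsilon$ for some consistent $D'$. The pilot determines the plausible set, and $G$ belongs to it.

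For such $F,D'$, let $X=\sum_i|D(I_i)-D'(I_i)|$. Consistency of $D$ and $D'$ gives
$$X\le2\varepsilon+X/2+2\sum_i\big(t_iD'(I_i)+\varepsilon\tau/t_i\big).$$
Hence, for $V\in\{D,G\}$,
$$\sum_i|F(I_i)-V(I_i)|\le12\varepsilon+4\sum_i\Big(t_iF(I_i)+\frac{\varepsilon\tau}{t_i}\Big). \tag{2}$$
This also holds for real intervals: apply it to the sets $\{j:j-1+\xi\in I_i\}$ and average over $\xi\in[0,1)$.

Let $E$ be a union of at most $4k$ intervals. Cut it at the breakpoints of $F$ and $G$, and take $t_i=\sqrt\varepsilon$. Then (2) gives
$$F(E)\le2\sqrt\varepsilon\quad\Longrightarrow\quad\int_E|F-G|\le44\varepsilon. \tag{3}$$

**Step 2: committing.** Commit if some plausible $F$ has at least $k-K\varepsilon/\tau$ breakpoints of value at least $\theta\tau$. Let $Q$ consist of the pieces of $F$.

Around each such breakpoint $p$, take the open window of radius $\ell/4$. These windows remain disjoint when doubled. If $G$ has no breakpoint in a window, the discrepancies between $F$ and $G$ on its two halves sum to at least $\theta\tau/4$. If this happens in $j$ windows, (2) with $t_i=64\varepsilon/\theta$ gives
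$$j\theta\tau/4\le O(\varepsilon)+j\theta\tau/8,$$
so $j=O(\varepsilon/\tau)$.

Let $a_p=v/\omega$ be the relative jump at $p$. Then $\sum_p1/a_p\le2/(\theta\tau)$, so only $O(\varepsilon/\tau)$ of these breakpoints have $a_p<24\varepsilon$.

Call $p$ *matched* if $a_p\ge24\varepsilon$, its window contains a breakpoint $p'$ of $G$, and its doubled window contains no other. At least $k-O(\varepsilon/\tau)$ windows contain a breakpoint of $G$, and $G$ has fewer than $k$ breakpoints. So all but $O(\varepsilon/\tau)$ breakpoints of $G$ belong to matched pairs.

For a matched pair, put $d=|p-p'|$. Take three consecutive intervals of length $d$, the middle one lying between $p$ and $p'$. Both $F$ and $G$ are constant on each. Let $y_p$ be the sum of the three discrepancies. Then $y_p$ is at least $d$ times the jump of either function, so the three intervals have total $F$-mass at most $3y_p/a_p$. With $t_i=a_p/24$, (2) gives
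$$\sum_py_p\le12\varepsilon+\frac12\sum_py_p+288\,\varepsilon\tau\sum_p\frac1{a_p}.$$
Thus $\sum_py_p=O(\varepsilon)$. Moving every matched $p'$ to $p$ turns $G$ into a function $G_1$ with $\|G_1-G\|_1=O(\varepsilon)$.

Let $E$ be the union of the pieces of $F$ that contain an unmatched breakpoint of $G$. Each piece of $F$ contains at most two matched ones, so $F-G$ has $O(\varepsilon/\tau)$ intervals of constancy on $E$. Taking $t_i=\varepsilon$ in (2) gives $\int_E|F-G|=O(\varepsilon)$.

The function equal to $F$ on $E$ and to $G_1$ elsewhere is constant on the cells of $Q$ and within $O(\varepsilon)$ of $D$. Averaging over cells is an $L^1$ contraction, so $\|D_Q-D\|_1=O(\varepsilon)$.

**Step 3: finding spare pieces.** If we do not commit, we defer. Let $x$ be the largest of $\tau,\tau/2,\tau/4,\dots$ for which some plausible $F$ has at most $K\varepsilon/x$ breakpoints of weight less than $2x$. Fix this $F$. Every $x\le2\varepsilon/k$ qualifies, so $\varepsilon/k\le x\le\tau$. Put
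$$u=\lceil K\varepsilon/(72x)\rceil\le K\varepsilon/(36x).$$

Call a piece $J$ *small and distinct* if it has two breakpoints, both of value at least $\theta x$, and one of them has span $|J|$ and weight less than $4x$. There are two cases.

*Case (a): some plausible $F'$ has at least $3u$ small and distinct pieces.* Select $u$ of them whose indices differ pairwise by at least three. For a selected $J$, put an open window around each of its breakpoints, with radius $\theta x/2$ divided by the size of the jump. Each radius is at most half the span.

Define the *target* $T$ as the union of $J$, the two windows, and the interval of length $|J|$ just across the breakpoint specified in the definition. The targets are disjoint intervals, with $|T|\le\frac52|J|$ and $F'(T)\le11x$. By (3), $F'$ and $G$ differ by at most $44\varepsilon$ in $L^1$ on their union. In particular, the targets have total $G$-mass $O(\varepsilon)$.

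A window containing no breakpoint of $G$ contributes at least $\theta x/2$ to this distance. So all but $88\varepsilon/(\theta x)\le u/2$ targets have a breakpoint of $G$ in both windows. Each such target contains a whole piece of $G$, of length at most $|T|-|J|/2\le\frac45|T|$. In this case set $G'=G$.

*Case (b): no plausible histogram has $3u$ such pieces.* We use no targets. We claim that $G$ has at most $k-2u$ breakpoints of value at least $\theta x$. If $x=\tau$, this holds because we did not commit.

If $x<\tau$, maximality of $x$ gives $G$ more than $K\varepsilon/(2x)\ge18u$ breakpoints of weight less than $4x$. Assigning each to its shorter piece gives more than $9u$ pieces. All but at most $3u+2$ of these border a breakpoint of value less than $\theta x$. So there are at least $2u$ such breakpoints, which proves the claim.

Remove every second breakpoint of value less than $\theta x$, starting with the first and stopping after at most $u$ removals. The removals involve disjoint pairs of pieces. The resulting function $G'$ has at most $k-u$ breakpoints, and $\|G'-G\|_1\le u\theta x$.

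The pilot determines the case and the targets. The function $G'$ is used only in the analysis.

**Step 4: the partition.** Cut each piece of $F$ of mass at least $x$ into equal *heavy* cells with masses in $[x,2x)$. Each other piece is one *light* cell.

Suppose a light cell $I$ borders a breakpoint of weight at least $2x$. The piece across it then has mass at least $2x$ and height at least $2x/|I|$. So the adjacent cell is heavy and no longer than $I$.

Call a cell a *seed* if it meets a target or borders a breakpoint of $F$ of weight less than $2x$. Take the seeds and their neighbors, and then add every light cell adjacent to one of these. Let $U$ be the union. Form $Q$ by merging each connected component of $U$ into a single cell, which we also call heavy. Each target lies in one cell, and $|Q|\le k+1/x\le2k/\varepsilon$. We need three further properties.

*(Q1) $\|G-G_Q\|_1=O(\varepsilon)$.* Outside the targets, $U$ is covered by at most six original cells around each target endpoint and each breakpoint of weight less than $2x$. These form at most $3k$ intervals, with $F$-mass at most $12x(2u+K\varepsilon/x)=O(\varepsilon)$. By (3) and Step 3, $G(U)=O(\varepsilon)$.

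Outside $U$, only cells containing a breakpoint of $G$ contribute to $\|G-G_Q\|_1$. Their $F$-mass is at most $2kx\le2\sqrt\varepsilon$, and $F$ is constant on each. By (3), they contribute at most $88\varepsilon$.

*(Q2) Every neighbor of a light cell of $Q$ is heavy and no longer than it.* A remaining light cell is not a seed, so this holds for its original neighbors. If one of those had been merged, the light cell would have been merged too.

*(Q3) At most $96\varepsilon/x$ heavy cells have $D$-mass less than $x/2$.* Since $G(U)<1$, each maximal sequence of seeds has a neighbor that is not a seed. Either that neighbor or the adjacent seed is heavy. So every merged cell contains an original heavy cell.

If $j$ original heavy cells have $D$-mass less than $x/2$, apply (2) with $t_i=1/32$. Since $\varepsilon\tau\le\sqrt\varepsilon\,x$, it gives $jx/2\le12\varepsilon+3jx/8$, as required.

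**Step 5: the random histogram.** Let $R=R_Q$ satisfy $\|R-D_Q\|_1\le\varepsilon$. Rescale $D$ on each cell $I$ to have mass $R(I)$, using a constant where $D(I)=0$. Call the result $S$. Then $S_Q=R$ and
$$\Delta:=\|G'-S\|_1\le3\varepsilon+u\theta x=O(\varepsilon).$$
With (Q1), this shows that $G'$, $G'_Q$, $R$ and $D$ are all within $O(\varepsilon)$ of each other.

Call a heavy cell *depleted* if $S(I)<x/4$. By (Q3), at most $100\varepsilon/x$ cells are depleted.

Choose an independent uniform point $y_I$ in each cell, and let $H_0$ equal $h_I=G'(y_I)$ on $I$. Then
$$\mathbb E\|H_0-G'\|_1\le2\|G'-G'_Q\|_1=O(\varepsilon).$$

A *run* is a maximal sequence of cells whose chosen points lie in one piece of $G'$. The expected number of runs is at most $k-u/10$. In case (a), at least $u/2$ pieces are each missed with probability at least $1/5$. In case (b), $G'$ has at most $k-u+1$ pieces.

Now *mark* cells at random:

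- Mark a heavy cell with probability $(1-S(I)/G'(I))_+$, independently of $y_I$.
- Mark a light cell with probability $(1-S(y_I)/G'(y_I))_+$.

A zero denominator means no mark. For both kinds of cell,
$$\mathbb E\big[h_I|I|\,1_{\rm unmarked}\big]\le R(I),\qquad\mathbb E\big[h_I|I|\,1_{\rm marked}\big]\le\int_I|G'-S|. \tag{4}$$

Obtain $H$ from $H_0$ by setting it to zero on each marked cell, and on each neighbor of a marked light cell that lies in the same run. By (4), $\mathbb EH\le R$. By (4) and (Q2), $\mathbb E\|H-H_0\|_1\le3\Delta$.

A mark adds at most two pieces, and adds none if it erases its whole run. The marks that can add pieces fall into four groups.

1. *Depleted cells.* There are at most $100\varepsilon/x$.
2. *Other heavy cells.* Each is marked with probability at most $4|G'(I)-S(I)|/x$, for an expected total of at most $4\Delta/x$.
3. *Light cells with $h_I|I|\ge x/8$.* By (4), the expected number marked is at most $8\Delta/x$.
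4. *Light cells with $h_I|I|<x/8$ whose run continues beyond a neighbor $I'$.* Then $G'=h_I$ throughout $I'$, so $G'(I')<x/8$ by (Q2). Either $I'$ is depleted or $\int_{I'}|G'-S|\ge x/8$. Each $I'$ serves at most two light cells, giving at most $200\varepsilon/x+16\Delta/x$.

The expected number of pieces of $H$ is therefore at most
$$k-\frac u{10}+\frac{600\varepsilon+56\Delta}x\ \le\ k-\frac u{10}+\frac{768\varepsilon}x+56\theta u\ \le\ k-\frac u{20}\ \le\ (1-\sqrt\varepsilon)k .$$

Finally, let $\xi$ be uniform on $[0,1)$ and set $H'(i)=H(i-1+\xi)$. This adds no pieces, and $\mathbb EH'\le R^\circ$. Since $D$ is constant on unit intervals,
$$\mathbb E\|H'-D\|_1=\mathbb E\|H-D\|_1=O(\varepsilon),\qquad\|R^\circ-D\|_1\le\|R-D\|_1=O(\varepsilon).$$
Thus $H'$ satisfies (1) for $R^\circ$. ∎

### A.4 Correctness of the corrector

**Proof of Theorem 4.2.** By enlarging $C$, we may assume that $\varepsilon\le\varepsilon_0$ and $C_1\varepsilon<1$, since any fixed histogram is acceptable when $C\varepsilon\ge1$. Algorithm 1 draws at most $N+k$ samples per query.

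Condition on a pilot satisfying Proposition 4.1. If the verdict is *commit*, the outputs are independent samples of the nearby $k$-histogram $D_Q$.

If the verdict is *defer*, then
$$\mathbb E\|R-D_Q\|_1\le\sqrt{|Q|/(mk)}\le\varepsilon\delta/4.$$
So $\|R-D_Q\|_1\le\varepsilon$ except with probability $\delta/4$. Condition on such an $R$. Proposition 3.4 applies to $R^\circ$ with error $\delta/4$, because here $\eta=\Omega(\varepsilon^{9/2}\delta^4)$ and hence $k\ge\eta^{-7}$. Thus $\Pi$ exists, and is supported on $k$-histograms within $O(\varepsilon)$ of $D$.

Given $R$, the cells used for $Y_1,\dots,Y_m$ are drawn without replacement from the cells of the $mk$ observations. Drawing with replacement changes this law by at most $m^2/(mk)\le\delta/4$. So the law of $(Y_1,\dots,Y_m)$ is within $\delta/4$ of $(R^\circ)^{\otimes m}$, and within $\delta/2$ of $\int P^{\otimes m}d\Pi$.

If it were exactly this mixture, Bayes' rule would give the entire output sequence the law $\int P^{\otimes\infty}d\Pi$. The last step of the algorithm is a Markov kernel, so the actual law is within $\delta/2$ of that. Averaging over the pilot and $R$, and adding their two failure probabilities, gives total error at most $\delta$. ∎

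## Appendix B. Related work

**Sampling without learning:** The model and the question are due to Canonne et al. (2018), who also use averaging over a partition as a correction step. Sample amplification (Axelrod et al., 2020) is another task in which convincing samples can be produced without learning the source.

**Histogram confidence sets:** Our plausible set is a multiscale confidence set, in the spirit of Davies and Kovac (2004) and Li et al. (2020), enlarged to allow corruption.

**Posterior resampling:** Drawing a latent component from its posterior given imperfect examples, and then generating from that component, is the label refinement step of Somerstep et al. (2025), in the Bayesian model of Xie et al. (2022). There the prior is given. Here it is constructed so that the examples already released are themselves valid outputs. The comparison of sampling with and without replacement follows Diaconis and Freedman (1980).

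**Sparsification and moment matching:** Replacing a dense object by a sparse random one with the same mean is Maurey's empirical method (Pisier, 1981). Lower bounds built from signed measures that annihilate polynomials follow Lepski et al. (1999) and Cai and Low (2011).
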